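# Existence of Generalised Rank-Constrained Approximations of Hilbert–Schmidt Operators under a Change of Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns the approximation problem
$$\min\{N(M-BXC):\ \dim\operatorname{ran}X\le r\}$$
for a Hilbert–Schmidt operator $M$, bounded operators $B,C$ on separable Hilbert spaces, and a norm $N$. For the Hilbert–Schmidt norm, Carere and Lie (2024) showed that solutions exist, and are bounded, only under certain range conditions. We study how far these conditions can be removed by changing the norm. We ask for a bounded solution whenever the rank constraint is active, that is, whenever a larger rank would lower the optimal error.

If $B$ has non-closed range and $C$ has infinite-dimensional range, we prove that no equivalent norm has this property, whether or not it is unitarily invariant. For each such norm and each $r$, some $M$ has an active constraint and no solution, bounded or unbounded. An equivalent norm with the property exists exactly when both weights $B,C$ have closed range or one has finite rank. Equivalence is the precise obstruction: for any weights, the property holds for norms whose distortion on operators of rank $k$ tends to infinity arbitrarily slowly. Finally, the operator norm has the property for all weights, and up to scaling it is the only unitarily invariant norm that does. We give an application to reduced rank regression.

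## 1 Introduction

We consider the generalised rank-constrained approximation problem
$$\min\{N(M-BXC):\ \dim\operatorname{ran}X\le r\},\tag{1.1}$$
where $M$ is Hilbert–Schmidt, the weights $B$ and $C$ are bounded, $r\ge1$, and $N$ is a norm. For matrices and the Frobenius norm, it was solved in [15] and [4].

Carere and Lie [1] treat the Hilbert–Schmidt norm in infinite dimensions. Let $P$ and $Q$ be the projectors onto $\overline{\operatorname{ran}B}$ and $(\ker C)^\perp$. By [1, Theorem 3.2], a solution exists if and only if some rank-$r$ truncated singular value decomposition (SVD) $Y$ of $PMQ$ satisfies $\operatorname{ran}Y\subset\operatorname{ran}B$. By [1, Section 5.1], the associated solution is bounded if and only if $\operatorname{ran}Y^*\subset\operatorname{ran}C^*$.

These conditions arise because the Hilbert–Schmidt norm forces $BXC$ to be a truncated SVD. A norm whose unit sphere has flat pieces can have many more best approximations, and one of them might factor through $B$ and $C$. One may therefore hope to remove the range conditions by modifying the norm slightly, perhaps in a way adapted to $B$ and $C$. We determine how large such a modification must be.

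### 1.1 Contributions of this work

We call the rank constraint *active* if a larger rank gives a smaller infimum in (1.1). A norm has the *existence property* for $(B,C,r)$ if (1.1) has a bounded solution for every $M$ with an active constraint. The negative results are the following.

- Suppose that $B$ has non-closed range and $C$ has infinite-dimensional range. For **every** norm equivalent to the Hilbert–Schmidt norm and every $r$, some $M$ has an active constraint and no solution at all (Theorem 3.1). No symmetry or strict convexity is assumed.
- Suppose in addition that $\operatorname{ran}B$ is not dense. Then the same conclusion holds, with an explicit finite-rank $M$, for every normalised unitarily invariant norm other than the operator norm (Theorem 5.1).

The following results show that these statements are sharp.

- The operator norm has the existence property for all $(B,C,r)$. We also give exact existence and boundedness criteria for an inactive constraint (Theorem 4.2).
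- An equivalent norm with the existence property exists if and only if both weights have closed range or one has finite rank (Corollary 3.4).
- Let $1=\omega_1<\omega_2<\cdots\to\infty$. For any weights, some norm with the existence property at every rank satisfies $N(T)\le\|T\|_{L_2}\le\omega_kN(T)$ for all $k$ and all $T$ of rank at most $k$ (Corollary 5.3).

The positive results rest on Theorem 4.1. If $B$ and $C^*$ have dense range, it gives a bounded $X$ that attains the Eckart–Young–Mirsky bound $\sigma_j(M-BXC)\ge\sigma_{j+r}(M)$ for any finite set of indices with $\sigma_{j+r}(M)>0$. Infinitely many indices cannot be achieved in general (Example 4.6). Under Hölder source conditions, we also find the sharp order of the norm of a bounded operator norm solution (Proposition 4.7).

### 1.2 Related literature

To our knowledge, existence and boundedness for weights with non-closed range have been characterised only for the Hilbert–Schmidt norm [1]. Closed-form expressions for a one-sided problem on Hilbert spaces are studied in [6].

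For matrices, the operator norm problem was solved by Sou and Rantzer [16], see also [8, Corollary 5]. The formula for the optimal error in Theorem 4.2 is their result in the matrix case, and the Schur complement step in Lemma 4.4 is a version of their inertia argument. Our contribution there concerns attainment when the ranges are not closed. Karlovitz [7] observed that subspaces close to the leading singular subspace, and orthogonal to the next singular vector, can be optimal in operator norm. This was developed in [3] and underlies Example 2.4. We pass from one weight to two with Parrott's theorem [12, 2].

For matrices, minimisers of (1.1) in general depend on the unitarily invariant norm [17], in contrast to Mirsky's theorem [10]. Theorem 4.1 shows that simultaneous optimality of the singular values survives above an explicit level. Other constraints on $X$ are treated in [9].

Two ideas come from Banach space geometry. Maximising the norm over a weakly open set is a classical way to find points of weak-to-norm continuity, cf. [11]. The flatness condition in Theorem 5.2 is a relative of local dependence on finitely many coordinates [13].

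### 1.3 Notation

All Hilbert spaces are separable, over $\mathbb R$ or $\mathbb C$. As in [1], $\mathcal B$ and $L_2$ denote the bounded and the Hilbert–Schmidt operators, and $\mathcal B_{00,r}$ the bounded operators of rank at most $r$. The operator norm is $\|\cdot\|$. The singular values $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ are padded with zeros. We write $u\otimes v$ for $h\mapsto\langle h,v\rangle u$, and $P_S$ for the orthogonal projector onto a closed subspace $S$. The Moore–Penrose inverse $B^\dagger$ has domain $\operatorname{ran}B\oplus\ker B^*$.

### 1.4 Outline

Section 2 formulates the problem and gives a motivating example. Sections 3, 4 and 5 treat equivalent norms, the operator norm and unitarily invariant norms, respectively. Section 6 contains the application. The classical results that we use are stated in Appendix A.

## 2 Problem formulation

**Setting 2.1.** Let $B\in\mathcal B(\mathcal H_3,\mathcal H_4)$, $C\in\mathcal B(\mathcal H_1,\mathcal H_2)$ and $r\ge1$. Put $P:=P_{\overline{\operatorname{ran}B}}$, $Q:=P_{(\ker C)^\perp}$ and
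$$\begin{aligned}\mathcal X_r&:=\{X:\mathcal H_2\to\mathcal H_3\text{ linear}:\ \operatorname{dom}X\supset\operatorname{dom}C^\dagger,\ \dim\operatorname{ran}X\le r,\ BXC\in L_2\},\\ \mathcal K_r&:=\{Y\in\mathcal B_{00,r}(\mathcal H_1,\mathcal H_4):\ Y=PYQ\}.\end{aligned}$$
Let $N$ be a norm on a subspace of $L_2(\mathcal H_1,\mathcal H_4)$ containing the finite-rank operators, with $N(u\otimes v)\le c\|u\|\|v\|$ for some $c$. For $M$ in this subspace, the optimal error is
$$E_r(M):=\inf\{N(M-BXC):\ X\in\mathcal X_r\}.\tag{2.1}$$
A *solution* is an $X\in\mathcal X_r$ that attains this infimum.

The class $\mathcal X_r$ is the one used in [1], and it may contain unbounded operators.

**Lemma 2.2.** *Let $Y\in\mathcal B_{00,r}(\mathcal H_1,\mathcal H_4)$.*

1. *$Y=BXC$ for some $X\in\mathcal X_r$ if and only if $\operatorname{ran}Y\subset\operatorname{ran}B$ and $Y=YQ$.*
2. *$Y=BXC$ for some $X\in\mathcal B_{00,r}$ if and only if $\operatorname{ran}Y\subset\operatorname{ran}B$ and $\operatorname{ran}Y^*\subset\operatorname{ran}C^*$.*

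*Moreover, $E_r(M)=\inf_{Y\in\mathcal K_r}N(M-Y)=\inf_{X\in\mathcal B_{00,r}}N(M-BXC)$.*

*Proof.* The conditions are clearly necessary. For sufficiency in item 1, take $X=B^\dagger YC^\dagger$. For item 2, take an SVD $Y=\sum_is_i\,u_i\otimes v_i$ with $s_i>0$. Write $u_i=Bx_i$ and $v_i=C^*y_i$, and put $X=\sum_is_i\,x_i\otimes y_i$. Finally, the singular vectors of any $Y\in\mathcal K_r$ can be approximated from $\operatorname{ran}B$ and $\operatorname{ran}C^*$. Hence the operators in item 2 are $N$-dense in $\mathcal K_r$. ∎

If $u\in\overline{\operatorname{ran}B}\setminus\operatorname{ran}B$ and $0\ne v\in\operatorname{ran}Q$, then $E_r(u\otimes v)=0$ is not attained in any norm. This is the familiar failure of a linear equation to be solvable, and the rank constraint plays no part in it. The next definition excludes such cases.

**Definition 2.3.** The rank constraint is *active* for $M$ if $E_k(M)<E_r(M)$ for some $k>r$. The norm $N$ has the *existence property* for $(B,C,r)$ if every $M$ with an active constraint admits a bounded solution.

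**Example 2.4.** Let $r=1$ and $C=I$, and let $B$ have dense, non-closed range. Take $M=2u_1\otimes v_1+u_2\otimes v_2$, with orthonormal pairs $(u_i)$, $(v_i)$ and $u_1\notin\operatorname{ran}B$. In both the Hilbert–Schmidt and the operator norm, $E_1(M)=1$ and $E_2(M)=0$.

In the Hilbert–Schmidt norm there is no solution, since the only best approximation is $2u_1\otimes v_1$. However, $\operatorname{ran}B\cap u_2^\perp$ is dense in $u_2^\perp$. It therefore contains a unit vector $w$ with $\|u_1-\langle u_1,w\rangle w\|\le1/2$. Then $Y=(w\otimes w)M$ satisfies $\|M-Y\|=1$. By Lemma 2.2, there is a bounded solution in operator norm.

## 3 Norms equivalent to the Hilbert–Schmidt norm

### 3.1 Nonexistence of solutions

**Theorem 3.1.** *Assume Setting 2.1. Suppose that $\operatorname{ran}B$ is not closed, that $\operatorname{ran}C$ is infinite-dimensional, and that $N$ is an equivalent norm on $L_2(\mathcal H_1,\mathcal H_4)$. Then there exists $M=PMQ\in L_2$ for which the rank constraint is active and (2.1) has no solution in $\mathcal X_r$.*

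The norm may depend on $B$, $C$ and $r$. Best approximations in $\mathcal K_r$ need not be unique and have no spectral description, so we use a category argument.

Choose orthonormal vectors $u_1,\dots,u_r\in\operatorname{ran}P$ and $v_1,\dots,v_r\in\operatorname{ran}Q$. Let $P_0$ and $Q_0$ be the projectors onto their spans, and put $J:=\sum_iu_i\otimes v_i$. On the Hilbert space $\mathcal L:=\{T\in L_2:T=PTQ\}$, define the orthogonal projector
$$\pi(T):=T-(I-P_0)T(I-Q_0).$$
Thus $\pi(T)$ consists of the first $r$ rows and columns of $T$. The first lemma changes these rows and columns in a prescribed way without increasing the rank.

**Lemma 3.2.** *Let $Y\in\mathcal K_r$ satisfy $\|\pi(Y)-6J\|_{L_2}\le2$. Then $\|Y\|\le16$, and there are vectors $p_Y,q_Y$ and a scalar $\kappa_Y$ with the following properties.*

1. *$\|p_Y\|\le2$, $\|q_Y\|\le2$ and $\frac1{12}\le|\kappa_Y|\le\frac14$.*
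2. *$|\langle q_Y,y\rangle|\le\frac14\|Y^*y\|$ for all $y\in\mathcal H_4$.*
3. *For $a\in\operatorname{ran}(Q-Q_0)$ and $b\in\operatorname{ran}(P-P_0)$, the operator*
$$\Delta(Y;a,b):=b\otimes p_Y+q_Y\otimes a+\kappa_Y\,b\otimes a$$
*satisfies $Y+\Delta(Y;a,b)\in\mathcal K_r$ and $\pi(\Delta(Y;a,b))=b\otimes v_1+u_1\otimes a$.*

*Proof.* We have $P_0YQ_0=6J+D$ with $\|D\|\le2$. This operator is invertible from $\operatorname{ran}Q_0$ to $\operatorname{ran}P_0$. Let $G$ be its inverse, extended by zero. Then
$$\|G\|\le\tfrac14,\qquad GYQ_0=Q_0,\qquad P_0YG=P_0,\qquad GYG=G.$$
Also $G-J^*/6=-GDJ^*/6$ has norm at most $1/12$.

Since $YQ_0=\pi(Y)Q_0$ and $P_0Y=P_0\pi(Y)$ have norm at most $8$, the operators $YG$ and $GY$ have norm at most $2$. As $YQ_0$ has rank $r$, its range is $\operatorname{ran}Y$, and $YG$ is the identity there. Hence $Y=(YG)(P_0Y)$ and $\|Y\|\le16$.

Put $p_Y:=(GY)^*v_1$, $q_Y:=YGu_1$ and $\kappa_Y:=\langle Gu_1,v_1\rangle$. Items 1 and 2 follow from the bounds above. Item 3 follows from
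$$Y+\Delta(Y;a,b)=\big(I+(b\otimes v_1)G\big)\,Y\,\big(I+G(u_1\otimes a)\big),$$
together with $Q_0p_Y=v_1$ and $P_0q_Y=u_1$. ∎

Rescale $N$ so that $\|\cdot\|_{L_2}\le N$. The ball $\mathcal U:=\{T\in\mathcal L:N(T)\le1\}$ is closed, bounded and convex, hence weakly compact. The set $\mathcal K_r$ is weakly closed, being defined in $\mathcal L$ by the vanishing of all minors of order $r+1$. So are the sets
$$\mathcal D_m:=\{Y\in\mathcal K_r:\ \|Y^*y\|\le m\|B^*y\|\text{ for all }y\in\mathcal H_4\},\qquad m\in\mathbb N.$$
It follows that $\mathcal K_r+\mathcal U$ and $\mathcal D_m+\mathcal U$ are weakly closed. Define
$$\mathcal O:=\{T\in\mathcal K_r+\mathcal U:\ \|\pi(T)-6J\|_{L_2}<1\},\qquad\mathcal O_m:=\mathcal O\cap(\mathcal D_m+\mathcal U),$$
and let $\mathcal O'$ be defined like $\mathcal O$ with "$\le1$". Whenever $T\in\mathcal O'$ and $T\in Y+\mathcal U$ with $Y\in\mathcal K_r$, Lemma 3.2 applies to $Y$. In particular, $\mathcal O'$ is bounded, and hence weakly compact.

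With an orthonormal basis $(Z_k)_{k\ge1}$ of $\mathcal L$, put
$$d(T,T'):=\|\pi(T-T')\|_{L_2}+\sum_k2^{-k}|\langle T-T',Z_k\rangle_{L_2}|\ \le\ 2\|T-T'\|_{L_2}.$$
A sequence $(T_n)$ in $\mathcal O'$ converges in $d$ exactly when it converges weakly and $(\pi(T_n))$ converges in norm. By weak compactness, $(\mathcal O',d)$ is complete. Its open subset $\mathcal O$ contains $6J$ and is therefore a nonempty Baire space. Each $\mathcal O_m$ is closed in $\mathcal O$.

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, each $\mathcal O_m$ has empty interior in $(\mathcal O,d)$.*

The proof adds a row and a column to an operator and removes them in two different ways. Membership in $\mathcal D_m$ forces the two outcomes to differ, and this increases the Hilbert–Schmidt norm by a fixed amount.

*Proof.* Since $\operatorname{ran}B$ is not closed, there are unit vectors $b_n\in\operatorname{ran}P$ with $B^*b_n\to0$. They converge weakly to zero, because $\langle b_n,Bx\rangle\to0$ for all $x$. After subtracting $P_0b_n$ and normalising, we may assume $b_n\in\operatorname{ran}(P-P_0)$. Since $\operatorname{ran}C$ is infinite-dimensional, there is an orthonormal sequence $(a_n)$ in $\operatorname{ran}(Q-Q_0)$.

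Suppose that $T_0$ is an interior point of $\mathcal O_m$. Choose $\delta\in(0,1)$ with
$$\|\pi(T_0)-6J\|_{L_2}+2\delta<1,\qquad\{T\in\mathcal O:d(T,T_0)<15\delta\}\subset\mathcal O_m.\tag{3.1}$$
Put
$$\mathcal F:=\{T\in\mathcal O:\ \pi(T)=\pi(T_0),\ d(T,T_0)<\delta\},\qquad s:=\sup_{T\in\mathcal F}\|T\|_{L_2}^2<\infty.$$
Fix $T\in\mathcal F$ and $Y\in\mathcal K_r$ with $T\in Y+\mathcal U$. For each $n$, put $a:=\delta a_n$ and $b:=\delta b_n$. We suppress the dependence on $n$ below.

By Lemma 3.2, $T_1:=T+\Delta(Y;a,b)$ lies in $\mathcal K_r+\mathcal U$, and
$$\pi(T_1)=\pi(T_0)+b\otimes v_1+u_1\otimes a,\qquad\|T_1-T\|_{L_2}\le5\delta.$$
By (3.1), $T_1\in\mathcal O_m$. Choose $Y_1\in\mathcal D_m$ with $T_1\in Y_1+\mathcal U$. Then $T_2:=T_1+\Delta(Y_1;0,-b)$ lies in $\mathcal K_r+\mathcal U$, and
$$\pi(T_2)=\pi(T_0)+u_1\otimes a,\qquad\|T_2-T\|_{L_2}\le7\delta.$$
By (3.1) again, $T_2\in\mathcal O_m$. Choose $Y_2\in\mathcal D_m$ with $T_2\in Y_2+\mathcal U$, and define
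$$T':=T_1+\Delta(Y_1;-a,-b),\qquad T'':=T_2+\Delta(Y_2;-a,0).$$
Both operators lie in $\mathcal K_r+\mathcal U$, and $\pi(T')=\pi(T'')=\pi(T_0)$.

The differences $T'-T$ and $T''-T$ are sums of at most six operators of the form $b_n\otimes x_n$ or $y_n\otimes a_n$, with bounded $x_n,y_n$. Such operators converge weakly to zero in $L_2$, since $Z^*b_n\to0$ and $Za_n\to0$ for compact $Z$. Hence $T'$ and $T''$ converge to $T$ in $d$, and both lie in $\mathcal F$ for large $n$.

On the other hand,
$$T'-T''=(q_{Y_2}-q_{Y_1})\otimes a+\kappa_{Y_1}\,b\otimes a.$$
As $Y_i\in\mathcal D_m$, Lemma 3.2 gives $|\langle q_{Y_i},b_n\rangle|\le\frac m4\|B^*b_n\|\to0$. Therefore
$$\liminf_n\|T'-T''\|_{L_2}\ge\liminf_n|\langle(T'-T'')a_n,b_n\rangle|\ge\delta^2/12.$$
The parallelogram law and weak lower semicontinuity of the norm now yield
$$s\ge\liminf_n\Big(\big\|\tfrac12(T'+T'')\big\|_{L_2}^2+\big\|\tfrac12(T'-T'')\big\|_{L_2}^2\Big)\ge\|T\|_{L_2}^2+\frac{\delta^4}{576}.$$
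This holds for every $T\in\mathcal F$, which contradicts the definition of $s$. ∎

*Proof of Theorem 3.1.* By Lemma 3.3 and Baire's theorem, there exists $M\in\mathcal O\setminus\bigcup_m\mathcal O_m$. Since $M\in\mathcal K_r+\mathcal U$, Lemma 2.2 gives $E_r(M)\le1$.

Let $X\in\mathcal X_r$ and $Y:=BXC$. Then $Y=B(B^\dagger Y)$, and $B^\dagger Y$ is bounded because $Y$ has finite rank. Thus $Y\in\mathcal D_m$ for some $m$. As $M\notin\mathcal D_m+\mathcal U$, we obtain $N(M-BXC)>1$. Hence $E_r(M)=1$, and this value is not attained.

Finally, $M=PMQ$, so its rank-$k$ truncated SVDs lie in $\mathcal K_k$. Thus $E_k(M)\to0$, and the constraint is active. ∎

### 3.2 Characterisation of the weights

The next result shows that neither assumption on the weights can be dropped. It uses Theorem 4.2, whose proof is independent of this section.

**Corollary 3.4.** *Let $B$, $C$ and $r$ be given. Some equivalent norm on $L_2(\mathcal H_1,\mathcal H_4)$ has the existence property for $(B,C,r)$ if and only if one of the following holds:*

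*(a) $B$ and $C$ both have closed range;*

*(b) $B$ or $C$ has finite rank.*

*Proof.* In case (a), the Hilbert–Schmidt norm has the property by [1, Theorem 3.2 and Remark 3.5]. In case (b), the rank of $PTQ$ is bounded uniformly in $T$, so
$$N(T):=\|PTQ\|+\|T-PTQ\|_{L_2}$$
is an equivalent norm. Since $N(M-BXC)$ differs from $\|PMQ-BXC\|$ by a constant, Theorem 4.2 gives the existence property.

Suppose that neither case holds. Then both ranges are infinite-dimensional and one is not closed. If it is $\operatorname{ran}B$, apply Theorem 3.1. Otherwise, apply Theorem 3.1 to the weights $(C^*,B^*)$ and the norm $T\mapsto N(T^*)$. Taking adjoints preserves bounded solutions and, by Lemma 2.2, all optimal errors. ∎

## 4 Bounded solutions in operator norm

### 4.1 Existence and optimal approximation error

For $M\in L_2(\mathcal H_1,\mathcal H_4)$, define
$$\gamma_0:=\max\{\|(I-P)M\|,\ \|M(I-Q)\|\},\qquad\gamma_r:=\max\{\sigma_{r+1}(M),\gamma_0\}.$$

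**Theorem 4.1.** *For every $\gamma>\gamma_0$ there exists $X\in\mathcal B_{00,r}(\mathcal H_2,\mathcal H_3)$ with*
$$\sigma_j(M-BXC)\le\max\{\sigma_{j+r}(M),\gamma\}\qquad\text{for all }j\ge1.\tag{4.1}$$
*In particular, $\sigma_j(M-BXC)=\sigma_{j+r}(M)$ whenever $\sigma_{j+r}(M)\ge\gamma$.*

**Theorem 4.2.** *Let $N$ be the operator norm. Then $E_r(M)=\gamma_r$. The constraint is active if and only if $\sigma_{r+1}(M)>\gamma_0$, and then a bounded solution exists.*

*More generally, suppose that $\gamma_r>0$, and put*
$$\Lambda_B:=\{x\in\ker B^*:\|M^*x\|=\gamma_r\|x\|\},\qquad\Lambda_C:=\{x\in\ker C:\|Mx\|=\gamma_r\|x\|\}.$$
*A solution exists if and only if $MM^*\Lambda_B\subset\operatorname{dom}B^\dagger$. A bounded solution exists if and only if, in addition, $M^*M\Lambda_C\subset\operatorname{dom}(C^*)^\dagger$.*

If $\gamma_r=0$, then $M\in\mathcal K_r$ and Lemma 2.2 decides both questions.

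**Remark 4.3** (Approximate minimisers). Put $a_j:=\sigma_{j+r}(M)$, and let $k$ be the number of indices with $a_j>\gamma$. By (A.1), $\sigma_j(M-BXC)\le a_{j-2r}$ for $j>2r$. Together with (4.1), this gives the entrywise bound
$$\big(\sigma_j(M-BXC)\big)_j\le(a_1,\dots,a_k,\underbrace{\gamma,\dots,\gamma}_{2r},a_{k+1},a_{k+2},\dots).\tag{4.2}$$
If $B$ and $C^*$ have dense range, then $\gamma_0=0$ and every $\gamma>0$ is allowed. The squared Hilbert–Schmidt error then exceeds its infimum by at most $2r\gamma^2$. Thus, for such weights, the approximate minimisers sought in [1, Sections 3.2 and 5.2] can be chosen exactly optimal in finitely many leading singular values.

We first treat a single weight.

**Lemma 4.4.** *Let $\gamma>0$ with $\sigma_{r+1}(M)\le\gamma$. Let $D\subset\mathcal H_4$ be a linear subspace such that $\|M^*x\|\le\gamma\|x\|$ on $D^\perp$. Put*
$$A:=MM^*-\gamma^2I,\qquad\Lambda:=\{x\in D^\perp:\langle Ax,x\rangle=0\}.$$
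*There is a subspace $U\subset D$ with $\dim U\le r$ and $\|(I-P_U)M\|\le\gamma$ if and only if $A\Lambda\subset D$. This condition holds whenever $D$ is closed.*

*Proof.* The inequality $\|(I-P_U)M\|\le\gamma$ says that the form $\langle Ax,x\rangle$ is nonpositive on $U^\perp$. If the form is nonpositive on a subspace $W$ and vanishes at $x\in W$, then $Ax\perp W$ by the Cauchy–Schwarz inequality.

Taking $W=U^\perp$ proves necessity. Taking $W=D^\perp$ gives $A\Lambda\subset\overline D$, which proves the last assertion. It also shows that $\Lambda$ is the $\gamma^2$-eigenspace of the compression of $MM^*$ to $D^\perp$. Hence $\Lambda$ is finite-dimensional.

Now assume $A\Lambda\subset D$. Choose increasing finite-dimensional subspaces $S_n\subset D$ that contain $A\Lambda$ and have dense union in $D$. The spaces $W_n:=(S_n\oplus\Lambda)^\perp$ decrease to $W_\infty:=D^\perp\ominus\Lambda$. Since $M$ is compact,
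$$\|P_{W_n}M\|\to\|P_{W_\infty}M\|<\gamma,$$
where the inequality is strict because compact operators attain their norm. So the form is nonpositive on $W_n$ for some $n$. It vanishes on $\Lambda$, and $A\Lambda\subset S_n$ is orthogonal to $W_n$. With $S:=S_n$, the form is therefore nonpositive on $S^\perp=\Lambda\oplus W_n$.

It remains to reduce the dimension. Let $\gamma'>\gamma$, and write $A':=MM^*-\gamma'^2I$ in blocks relative to $S\oplus S^\perp$. Then $A'_{22}\le(\gamma^2-\gamma'^2)I$ is invertible. The Schur complement $\Sigma:=A'_{11}-A'_{12}(A'_{22})^{-1}A'_{21}$ satisfies
$$\langle\Sigma s,s\rangle=\max_{y\in S^\perp}\langle A'(s+y),s+y\rangle,\qquad s\in S,$$
and the maximiser depends linearly on $s$.

Let $U\subset S$ be spanned by the eigenvectors of $\Sigma$ with positive eigenvalues. The form of $A'$ is positive definite on a subspace of dimension $\dim U$, so $\dim U\le r$. It is nonpositive on $U^\perp$, so $\|(I-P_U)M\|\le\gamma'$. The orthogonal projectors of rank at most $r$ with range in $S$ form a compact set. Letting $\gamma'\downarrow\gamma$ completes the proof. ∎

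**Lemma 4.5.** *Let $\gamma>0$. Let $S\subset\mathcal H_4$ and $R\subset\mathcal H_1$ be closed subspaces with $\|(I-P_S)M\|\le\gamma$ and $\|M(I-P_R)\|\le\gamma$. Then there is $Y=P_SYP_R$ of rank at most $r$ with $\sigma_j(M-Y)\le\max\{\sigma_{j+r}(M),\gamma\}$ for all $j$.*

*Proof.* Take an SVD $M=\sum_j\sigma_j\,u_j\otimes v_j$. Let $M_1$ be the finite sum of the terms with $j>r$ and $\sigma_j>\gamma$. Put $M_2:=M-M_1$, $F:=\operatorname{ran}M_1$ and $F':=\operatorname{ran}M_1^*$. Then $\sigma_{r+1}(M_2)\le\gamma$.

Every $z\in(S\cap F^\perp)^\perp=S^\perp+F$ can be written as $z=x+f$ with $x\in S^\perp$ and $f\in F$. Hence
$$\|M_2^*z\|^2=\|M^*x\|^2-\|M_1^*x\|^2\le\gamma^2\big(\|x\|^2-\|P_Fx\|^2\big)=\gamma^2\|(I-P_F)z\|^2\le\gamma^2\|z\|^2.$$
Lemma 4.4 gives $U\subset S\cap F^\perp$ with $\dim U\le r$ and $\|(I-P_U)M_2\|\le\gamma$. The same argument for the adjoint gives $V\subset R\cap F'^\perp$ with $\|M_2(I-P_V)\|\le\gamma$. By Proposition A.1, some $Y=P_UYP_V$ satisfies $\|M_2-Y\|\le\gamma$.

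The operator $M_2-Y$ vanishes on $F'$ and maps into $F^\perp$. The singular values of $M-Y$ are therefore those of $M_1$ together with those of $M_2-Y$. ∎

*Proof of Theorem 4.1.* Since $M$ is compact and $\gamma>\gamma_0$, there are finite-dimensional subspaces $S\subset\operatorname{ran}B$ and $R\subset\operatorname{ran}C^*$ that satisfy the hypotheses of Lemma 4.5. By Lemma 2.2, the resulting $Y$ equals $BXC$ for some $X\in\mathcal B_{00,r}$. The last assertion follows from (A.1). ∎

*Proof of Theorem 4.2.* For $Y\in\mathcal K_r$, we have $(I-P)(M-Y)=(I-P)M$ and $(M-Y)(I-Q)=M(I-Q)$. With (A.1), this gives $E_r(M)\ge\gamma_r$. Theorem 4.1 with $\gamma\downarrow\gamma_0$ gives equality. Since $\gamma_k\to\gamma_0$, the constraint is active exactly when $\sigma_{r+1}(M)>\gamma_0$. In that case, Theorem 4.1 with $\gamma=\sigma_{r+1}(M)$ provides a bounded solution.

For the criteria, use Lemma 4.4 with $\gamma=\gamma_r$ and $D=\operatorname{ran}B$. For $x\in\Lambda_B$, we have $MM^*x=Ax+\gamma_r^2x$, where $Ax\in\overline{\operatorname{ran}B}$ and $x\in\ker B^*$. Hence $A\Lambda_B\subset\operatorname{ran}B$ is equivalent to $MM^*\Lambda_B\subset\operatorname{dom}B^\dagger$. The same holds with $M^*$ and $C^*$ in place of $M$ and $B$.

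If $Y=BXC$ is optimal, then $U=\operatorname{ran}Y$ satisfies $\|(I-P_U)M\|\le\gamma_r$, so the first inclusion holds. If $X$ is bounded, then $\operatorname{ran}Y^*\subset\operatorname{ran}C^*$ gives the second.

Conversely, the first inclusion gives a subspace $U\subset\operatorname{ran}B$ as in Lemma 4.4. Applied to $M^*$, that lemma always gives $V\subset\operatorname{ran}Q$ with $\|M(I-P_V)\|\le\gamma_r$. Under the second inclusion, it gives such a $V$ inside $\operatorname{ran}C^*$. Proposition A.1 and Lemma 2.2 now yield a solution, respectively a bounded solution. ∎

### 4.2 Only finitely many singular values can be matched

**Example 4.6.** On $\ell^2$, let
$$M=\operatorname{diag}(2^{-j})_{j\ge1},\qquad B=(2^{-jk})_{j,k\ge1},\qquad C=I.$$
The operator $B$ is self-adjoint and Hilbert–Schmidt. The entry $(Bx)_j$ is the value at $2^{-j}$ of the function $\sum_kx_kz^k$, which is analytic in the unit disc. By the identity theorem, $Bx$ has only finitely many zero entries if $x\ne0$. In particular, $B$ is injective and hence has dense range. By Theorem 4.1, a bounded $X$ achieves $\sigma_j(M-BX)=\sigma_{j+r}(M)$ for any prescribed finite set of indices.

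However, every $X\in\mathcal X_r$ satisfies $\sigma_j(M-BX)>\sigma_{j+r}(M)$ for all large $j$. This is clear if $Y:=BX=0$. Otherwise, the basis vector $e_{j+r}$ is not orthogonal to $\operatorname{ran}Y$ when $j$ is large. The space $\operatorname{span}(e_1,\dots,e_{j+r})\cap(\operatorname{ran}Y)^\perp$ then has dimension at least $j$ and does not contain $e_{j+r}$. Its unit vectors $z$ satisfy
$$\|(M-Y)^*z\|=\|M^*z\|>\sigma_{j+r}(M),$$
and the claim follows from the max-min principle.

### 4.3 The size of bounded solutions

**Proposition 4.7.** *Let $N$ be the operator norm and $\mu,\nu\in(0,1]$. Suppose that $\gamma:=\sigma_{r+1}(M)>0$ and that*
$$M=(BB^*)^{\mu/2}W_1=W_2(C^*C)^{\nu/2},\qquad\|W_1\|,\|W_2\|\le1.$$
*Then some solution satisfies $\|X\|\le2\gamma^{1-1/\mu-1/\nu}$. Conversely, for every $r$ and every $\gamma\in(0,1/5]$, there are matrices satisfying these assumptions, with $\|B\|=\|C\|=1$, for which every solution obeys*
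$$\|X\|\ge\tfrac35\,4^{-1/\mu-1/\nu}\,\gamma^{1-1/\mu-1/\nu}.$$

*Proof.* Put $\alpha:=\gamma^{1/\mu}$ and $\beta:=\gamma^{1/\nu}$. Let $S$ and $R$ be the spectral subspaces of $BB^*$ for $[\alpha^2,\infty)$ and of $C^*C$ for $[\beta^2,\infty)$. They satisfy the hypotheses of Lemma 4.5, so some $Y=P_SYP_R$ of rank at most $r$ has $\|M-Y\|\le\gamma$.

Let $f_\alpha(t):=1/t$ for $t\ge\alpha^2$ and $f_\alpha(t):=0$ otherwise. Put $B_\alpha:=B^*f_\alpha(BB^*)$ and $C_\beta:=f_\beta(C^*C)C^*$. Then $BB_\alpha=P_S$ and $C_\beta C=P_R$, so $X:=B_\alpha YC_\beta$ is a solution. The spectral theorem gives $\|B_\alpha\|\le1/\alpha$, $\|C_\beta\|\le1/\beta$ and $\|B_\alpha M\|\le\alpha^{\mu-1}=\gamma/\alpha$. Therefore
$$\|X\|\le\big(\|B_\alpha M\|+\|B_\alpha(Y-M)\|\big)/\beta\le2\gamma/(\alpha\beta).$$

For the lower bound, take
$$M=4\gamma I_{r-1}\oplus\gamma\begin{pmatrix}3&2\\2&0\end{pmatrix},\qquad B=I_r\oplus(4\gamma)^{1/\mu},\qquad C=I_r\oplus(4\gamma)^{1/\nu}.$$
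Then $W_1=W_2^*=4\gamma I_{r-1}\oplus\left(\begin{smallmatrix}3\gamma&2\gamma\\1/2&0\end{smallmatrix}\right)$ has norm at most $1$. The matrix $M$ has eigenvalue $-\gamma$ at $z=(0,\dots,0,1,-2)/\sqrt5$ and equals $4\gamma I$ on $z^\perp$.

Let $Y=BXC$ be optimal. A unit vector $x\in\ker Y$ satisfies $\|Mx\|\le\gamma$, so it is a multiple of $z$. Thus $Yz=0$, and likewise $Y^*z=0$. The projection $p$ of $e_{r+1}$ onto $z^\perp$ has $\|p\|^2=1/5$. Hence
$$(4\gamma)^{1/\mu+1/\nu}|X_{r+1,r+1}|=|\langle Yp,p\rangle|\ge(4\gamma-\gamma)/5.\qquad∎$$

## 5 Unitarily invariant norms

By a unitarily invariant norm we mean $N_\Phi(T):=\Phi(\sigma_1(T),\sigma_2(T),\dots)$, where $\Phi$ is a normalised symmetric gauge function, see Appendix A. Its domain consists of the $T\in L_2$ for which it is finite.

### 5.1 A characterisation of the operator norm

**Theorem 5.1.** *Suppose that $\operatorname{ran}B$ is neither closed nor dense and that $\operatorname{ran}C$ is infinite-dimensional. Then $N_\Phi$ has the existence property for $(B,C,r)$ if and only if it is the operator norm. For every other $\Phi$, some finite-rank $M$ has an active constraint and no solution in $\mathcal X_r$.*

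*Proof.* The operator norm is covered by Theorem 4.2. Write $1^n$ for $n$ ones. If $\Phi(1^n)=1$ for all $n$, then $\Phi$ is the supremum norm by monotonicity. Otherwise, let $n\ge2$ be minimal with $\Phi(1^n)>1$. The function $\varphi(t):=\Phi(1^{n-1},t)$ is convex, and $\varphi(0)=1<\varphi(1)$. Choose $g\in(0,1)$ with $\varphi(g)>1$. By convexity, $\varphi(t)>\varphi(g)$ for all $t>g$.

Put $\ell:=r+n-1$. Choose orthonormal $e_1,\dots,e_\ell\in\operatorname{ran}P$ with $e_1\notin\operatorname{ran}B$, a unit vector $f\in\ker B^*$, and orthonormal $v_1,\dots,v_\ell\in\operatorname{ran}Q$. Define
$$M:=2\sum_{i\le r}e_i\otimes v_i+\sum_{r<i\le\ell}e_i\otimes v_i+g\,f\otimes v_1.$$
Subtracting the first sum shows that $E_r(M)\le\varphi(g)$. Subtracting both sums shows that $E_\ell(M)\le g$.

Let $X\in\mathcal X_r$ and $Y:=BXC$. By (A.1), $\sigma_j(M-Y)\ge1$ for $j<n$. We claim that
$$\sum_{j\le n}\sigma_j(M-Y)>n-1+g.\tag{5.1}$$
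Given (5.1), Ky Fan dominance yields $N_\Phi(M-Y)\ge\varphi(t)>\varphi(g)$ for some $t\in(g,1]$. Thus $E_r(M)=\varphi(g)>E_\ell(M)$, and $E_r(M)$ is not attained.

To prove (5.1), put $U:=\operatorname{ran}Y$, so that $e_1\notin U\subset\operatorname{ran}P$. By (A.2), it suffices to find orthonormal systems $(x_j)_{j\le n}$ in $\mathcal H_1$ and $(y_j)_{j\le n}$ in $U^\perp$ with $\sum_j\langle Mx_j,y_j\rangle>n-1+g$.

Let $\iota$ be the linear isometry on $H:=\operatorname{span}(e_1,\dots,e_\ell)$ with $\iota e_i=v_i$. Then $\langle M\iota z,z\rangle\ge\|z\|^2$ for $z\in H$. Since $\dim(H\cap U^\perp)\ge n-1$, there are orthonormal $z_1,\dots,z_{n-1}\in H\cap U^\perp$ with $z_j\perp e_1$ for $j\ge2$ and $\beta:=\langle z_1,e_1\rangle\ge0$. For $2\le j<n$, take $x_j=\iota z_j$ and $y_j=z_j$. Each of these pairs contributes at least $1$. It remains to choose the first and last pairs so that together they contribute more than $1+g$.

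Suppose first that $\beta=0$. Take $x_1=\iota z_1$, $y_1=z_1$ and $x_n=v_1$. Let $y_n$ be the normalisation of
$$(I-P_U)Mv_1=2h+gf,\qquad h:=(I-P_U)e_1\ne0.$$
This vector is orthogonal to every $z_j$, and $h\perp f$. Hence $\langle Mx_n,y_n\rangle=(g^2+4\|h\|^2)^{1/2}>g$, as required.

Now suppose that $\beta>0$. Write $z_1=\beta e_1+cz'$ with $c:=(1-\beta^2)^{1/2}$ and a unit vector $z'\in H$ orthogonal to $e_1,z_2,\dots,z_{n-1}$. Such a vector also exists when $c=0$, because $\ell\ge n$. For $\theta\in[0,\pi/2]$, take
$$y_1=z_1,\qquad y_n=f,\qquad x_1=\sin\theta\,v_1+\cos\theta\,\iota z',\qquad x_n=\cos\theta\,v_1-\sin\theta\,\iota z'.$$
These two pairs contribute at least $2\beta\sin\theta+(c+g)\cos\theta$. The maximum over $\theta$ has square
$$4\beta^2+(c+g)^2\ge(1+g)^2+(3-2g)\beta^2>(1+g)^2,$$
where we used $c\ge1-\beta^2$. This proves (5.1). ∎

### 5.2 Weights with dense range

For weights with dense range, a unitarily invariant norm either admits a bounded solution or has exactly the solutions described in [1].

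**Theorem 5.2.** *Suppose that $B$ and $C^*$ have dense range. Let $N=N_\Phi$, let $M\in L_2$ with $N_\Phi(M)<\infty$, and put $a:=(\sigma_{j+r}(M))_{j\ge1}$. Then $E_r(M)=\Phi(a)$, and the following hold.*

*(a) If $\Phi(t,a_1,a_2,\dots)=\Phi(a)$ for some $t>0$, then a bounded solution exists.*

*(b) Otherwise, the solutions for $N_\Phi$ are exactly the solutions for the Hilbert–Schmidt norm.*

*Proof.* For $X\in\mathcal X_r$, the singular values $s=(s_j)$ of $M-BXC$ satisfy $s\ge a$ by (A.1). The truncated SVD of $M$ lies in $\mathcal K_r$, so $E_r(M)=\Phi(a)$ by Lemma 2.2.

(a) Take $X$ from Theorem 4.1 with $\gamma=t/(2r)$. By (4.2), $\Phi(s)\le\Phi(\gamma,\dots,\gamma,a)$, with $2r$ copies of $\gamma$. This sequence is the average of $2r$ permutations of $(t,0,\dots,0,a)$. Hence $\Phi(s)\le\Phi(t,a)=\Phi(a)$.

(b) Suppose that $s_j=a_j+t$ for some $j$ and $t>0$. The pair $(t,a_j)$ is a convex combination of $(s_j,0)$ and $(0,s_j)$. Symmetry, convexity and monotonicity give $\Phi(s)\ge\Phi(t,a)>\Phi(a)$. Thus $X$ is a solution if and only if $s=a$. The same condition characterises solutions in the Hilbert–Schmidt norm. ∎

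We can now show that equivalence in Theorem 3.1 cannot be replaced by any unbounded rate of distortion.

**Corollary 5.3.** *Let $1=\omega_1<\omega_2<\cdots\to\infty$, and let $B,C$ be arbitrary bounded operators. There is a norm $N\le\|\cdot\|_{L_2}$ on $L_2(\mathcal H_1,\mathcal H_4)$ that has the existence property for $(B,C,r)$ for every $r$ and satisfies*
$$\|T\|_{L_2}\le\omega_kN(T)\qquad\text{whenever }\operatorname{rank}T\le k.$$
*A single unitarily invariant norm serves for all $B,C$ such that $B$ and $C^*$ have dense range.*

*Proof.* For nonincreasing nonnegative sequences, put
$$\Phi(a):=\sup_k\ \omega_k^{-1}(a_1^2+\dots+a_k^2)^{1/2}.$$
This defines a symmetric gauge function, and $N_\Phi$ satisfies both inequalities. We verify condition (a) of Theorem 5.2 for every nonzero $a\in\ell^2$.

If all $a_j$ are positive, choose $K$ with $(\|a\|_2^2+a_1^2)^{1/2}\le\omega_K\Phi(a)$ and take $t=a_K$. Inserting $t$ leaves the $K$ largest entries unchanged, and the terms with $k>K$ remain at most $\Phi(a)$. If $a$ has exactly $K$ positive entries, the same conclusion holds for any $t\in(0,a_K]$ with
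$$(\|a\|_2^2+t^2)^{1/2}/\omega_{K+1}\le\|a\|_2/\omega_K.$$
For weights with dense range, an active constraint implies $a\ne0$. So $N_\Phi$ has the existence property.

For general weights, put
$$N(T)^2:=N_\Phi(PTQ)^2+\|T-PTQ\|_{L_2}^2.$$
Both inequalities persist. Moreover, $N(M-BXC)^2$ differs from $N_\Phi(PMQ-BXC)^2$ by a constant. The dense case, with $\mathcal H_1$ and $\mathcal H_4$ replaced by $\operatorname{ran}Q$ and $\operatorname{ran}P$, completes the proof. ∎

## 6 Application in Signal Processing and Reduced Rank Regression

Let $x$ and $y$ be square integrable random variables on a countably generated probability space $\Omega$, with values in real separable Hilbert spaces $F$ and $G$. In [1, Section 6], $x$ is estimated by $Ay$ with $A\in\mathcal B_{00,r}(G,F)$. The objective $\mathbb E\|x-Ay\|^2$ is the trace of the uncentred error covariance $C_{x-Ay}$, and its infimum is attained only under a range condition. The leading eigenvalues $\lambda_j$ of this covariance behave differently.

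For a square integrable random variable $z$, define $T_z\xi:=\mathbb E[\xi z]$ for $\xi\in L^2(\Omega)$. Then $T_z$ is Hilbert–Schmidt and $C_z=T_zT_z^*$. Let $Q$ project onto the closure of $\{\langle y,g\rangle:g\in G\}$ in $L^2(\Omega)$. The operator $C_{x|y}:=T_x(I-Q)T_x^*$ is the covariance of the part of $x$ that cannot be predicted linearly from $y$.

**Corollary 6.1.** *For every $r\ge1$ and $\lambda>\|C_{x|y}\|$, there exists $A\in\mathcal B_{00,r}(G,F)$ such that*
$$\lambda_j(C_{x-Ay})=\lambda_{j+r}(C_x)\qquad\text{whenever }\lambda_{j+r}(C_x)\ge\lambda,$$
*and all other eigenvalues of $C_{x-Ay}$ are at most $\lambda$. In particular, if $\lambda_{r+1}(C_x)>\|C_{x|y}\|$, then $\sup_{\|f\|=1}\mathbb E\langle x-Ay,f\rangle^2$ has a minimiser in $\mathcal B_{00,r}(G,F)$.*

*Proof.* We have $T_{x-Ay}=T_x-AT_y$, so $\lambda_j(C_{x-Ay})=\sigma_j(T_x-AT_y)^2$. Apply Theorems 4.1 and 4.2 with $M=T_x$, $B=I$ and $C=T_y$, for which $\gamma_0^2=\|C_{x|y}\|$. ∎

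The numbers $\lambda_{j+r}(C_x)$ are the error eigenvalues of the rank-$r$ Karhunen–Loève truncation of $x$ itself. Above the level $\lambda$, a bounded filter applied to $y$ therefore does as well as the best rank-$r$ filter with direct access to $x$. The weighted problem of [1] is covered by taking $M=W_xT_x$, $B=W_A$ and $C=W_yT_y$ in Theorems 4.1 and 4.2. No closed range assumption on $W_A$ is needed.

## 7 Conclusion

The failure of existence found in [1] persists under every equivalent renorming of the Hilbert–Schmidt class, provided that $B$ has non-closed range and $C$ has infinite-dimensional range. For any weights, bounded solutions for active rank constraints can be restored at the cost of a distortion that grows arbitrarily slowly with the rank. Among unitarily invariant norms, only the operator norm restores them for all weights. We have not classified the norms that are neither unitarily invariant nor equivalent to the Hilbert–Schmidt norm.

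## A Elements from Functional Analysis

### A.1 Singular values and symmetric gauge functions

The following facts can be found in [5, Chapters II and III] and [14, Chapter 1]. If $T$ is compact and $Y$ has rank at most $r$, then
$$\sigma_{j+r}(T)\le\sigma_j(T-Y),\qquad\sigma_{j+r}(T-Y)\le\sigma_j(T),\qquad j\ge1.\tag{A.1}$$
For orthonormal systems $(x_j)_{j\le n}$ and $(y_j)_{j\le n}$,
$$\sum_{j\le n}|\langle Tx_j,y_j\rangle|\le\sum_{j\le n}\sigma_j(T).\tag{A.2}$$

A normalised symmetric gauge function is a norm $\Phi$ on finitely supported real sequences that is invariant under permutations and sign changes and has $\Phi(1,0,\dots)=1$. It is extended to all sequences by $\Phi(a):=\sup_n\Phi(a_1,\dots,a_n,0,\dots)$. The extension is convex, monotone in the moduli of the entries, and unchanged by rearrangement or insertion of zeros.

*Ky Fan dominance* states that $\Phi(a)\le\Phi(b)$ whenever $a,b$ are nonnegative and nonincreasing and $\sum_{j\le k}a_j\le\sum_{j\le k}b_j$ for all $k$.

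### A.2 Parrott's theorem

**Proposition A.1** ([12, 2]). *Let $T\in\mathcal B(\mathcal H,\mathcal K)$, and let $U\subset\mathcal K$ and $V\subset\mathcal H$ be closed subspaces. There is a bounded operator $Y=P_UYP_V$ with*
$$\|T-Y\|=\max\{\|(I-P_U)T\|,\ \|T(I-P_V)\|\}.$$

The real case follows from the complex case by complexifying and taking the real part of $Y$.
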